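# A Square-Root Barrier for Convex Loss-Compositional Multi-Task Regression with Spectral Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss-compositional paradigm of Mehta, Lee, and Gray trains $T$ tasks by minimizing a function of their empirical risks plus a regularizer. We determine how much the choice of that function can help the worst-off tasks in low-rank regression with $d$ features, $m$ examples per task, orthonormal designs, and Gaussian noise of common variance $\sigma^2$.

For large $m=d$ and $d^3\le T\le \exp(d^{1/3})$, we give a rank-one example on which every convex, monotone, symmetric composition, with every convex spectral regularizer, leaves at least $d$ tasks with excess risk $\Omega(\sigma^2\sqrt{\log T/m})$. The only minimizers excluded are those that minimize both terms separately. In this regime, trace-norm minimax MTL, tuned using $\sigma$, attains the same rate on all but $d$ tasks of every rank-one problem. The optimal rate for $\ell_p$ MTL is $\sigma^2\min\{1,\sqrt{\log T/m}+(\log T)/p\}$, while an unrestricted estimator achieves $O(\sigma^2\log T/m)$. The upper bound extends to rank $k$ and needs no task diversity, incoherence, or bound on the signal.

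## 1 Introduction

Sharing a representation lowers the average risk of a set of tasks, but an average can hide many tasks that gain nothing. Mehta, Lee, and Gray [13] proposed to protect such tasks by changing the objective of multi-task learning (MTL). Their paradigm replaces the mean of the empirical risks by a function $\phi$, such as the maximum (*minimax MTL*), an $\ell_p$ norm, or a softened maximum (*$\alpha$-minimax MTL*). They tested these formulations with the trace-norm model of [1], among others. Their learning bound concerns finite families of hypothesis spaces and does not cover that model. How much can a good choice of $\phi$ accomplish there?

Imagine a survey in which every respondent rates the same products. Most respondents agree with a known baseline, while a minority share one additional taste. The minority may be large enough to reveal that taste very accurately. Even so, a regularizer strong enough to suppress the majority's noise will also suppress the minority's signal. A convex $\phi$ can compensate by giving the minority more weight, but it faces two obstacles:

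- It can give one task more weight than another only if the first has at least as large an empirical risk.
- Noise alone moves an empirical risk by order $1/\sqrt m$.

The minority must therefore be underfit until it looks worse than the unluckiest members of the majority. We prove that this cost is unavoidable for convex symmetric compositions with convex spectral regularizers [2], and that minimax MTL attains it.

The table summarizes the results for orthonormal designs and Gaussian noise of common variance $\sigma^2$, with $m=d$ large and $d^3\le T\le\exp(d^{1/3})$. It shows the $d$-th largest excess risk divided by $\sigma^2$, in the worst case over rank-one problems. The lower bounds concern nondegenerate minimizers, as defined in Section 2.

| Formulation | Rate |
|---|---|
| $\ell_1$, $\ell_2$, $(0.1T)$-minimax or $(0.2T)$-minimax; any convex spectral regularizer | $\Omega(1)$ |
| $\ell_p$ MTL; tuned trace norm | $\Theta(\min\{1,\sqrt{\log T/m}+(\log T)/p\})$ |
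| Any convex, monotone, symmetric $\phi$; any convex spectral regularizer | $\Omega(\sqrt{\log T/m})$ |
| Minimax MTL; tuned trace norm | $\Theta(\sqrt{\log T/m})$ |
| An unrestricted estimator | $O(\log T/m)$ |

The standard guarantees for trace-norm MTL control the mean excess risk [15, 12, 5]. In our setting they give at best $O(\sigma^2k/m)$ for rank $k$. The resulting bound on the number of badly served tasks is linear in $T$, whereas ours is at most logarithmic. Duan and Wang [7] give bounds for individual tasks, using a nonconvex program in the low-rank case. Tian, Li, and Avella Medina [16] give lower bounds for families of regularizers when some tasks are contaminated. Our example has no contamination, and the bound ranges over the composition as well as the regularizer.

Several ideas here have classical precedents. Efron and Morris [8] studied the harm that shrinkage does to atypical individuals. Our tuning rule is a task-wise form of Morozov's discrepancy principle [14]. Square-root fluctuations of a squared norm also limit residual-based stopping rules [4] and diagonal thresholding in sparse PCA [9].

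**Contributions.** First, Theorem 1 gives a lower bound that holds simultaneously for all the formulations above, even if they are chosen after seeing the data and the true parameters. Second, Theorem 2 gives an upper bound for trace-norm $\ell_p$ MTL at every rank. Together they yield the sharp rates in the table. Third, on the example of Theorem 1, we show that the guarantee for minimax MTL holds for the maximum risk itself. To our knowledge, neither a lower bound for the paradigm nor such a separation between minimax and classical trace-norm MTL was previously known.

Section 2 sets up the model. Sections 3 and 4 prove the two theorems. Section 5 uses standard arguments to compare them with estimators outside the paradigm, and Section 6 discusses their scope.

## 2 Loss-compositional MTL in the low-rank model

**Multi-task regression.** Task $t\in[T]$ has a fixed design $X_t\in\mathbb R^{m\times d}$ with $X_t^\top X_t=mI$. Its labels are $X_tw_t^*+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. The empirical risk $\hat\ell_t(w)$ is the mean squared error on these labels. The risk on fresh labels is $\sigma^2+\|w-w_t^*\|^2$.

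Collect the parameters as the columns of $W^*\in\mathbb R^{d\times T}$. For an estimate $\hat W$, let
$$\mathcal E_{(1)}\ge\dots\ge\mathcal E_{(T)}$$
be the excess risks $\|\hat w_t-w_t^*\|^2$ in decreasing order.

The letters $c,C$ denote positive absolute constants that may change between lines. Throughout, $T\ge3$ and
$$C_0\log T\le d\le\min\{m,T\}\tag{1}$$
for a sufficiently large absolute constant $C_0$. The operator, Frobenius, and trace norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_{\rm tr}$. A subscript $S$ selects the columns indexed by $S$.

**The paradigm.** A formulation is a problem
$$\min_W\ \phi\bigl(\hat\ell_1(w_1),\dots,\hat\ell_T(w_T)\bigr)+\Omega(W).\tag{2}$$
We call it *admissible* if:

- $\phi:\mathbb R_+^T\to\mathbb R$ is convex, nondecreasing in each coordinate, and invariant under permutations;
- $\Omega$ is a proper convex function, possibly taking the value $+\infty$, that depends only on the singular values of $W$.

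This includes trace-norm penalties and constraints. It also includes all $\ell_p$ compositions and the $\alpha$-minimax composition
$$\phi_\alpha(x)=\min_{b\ge0}\Bigl\{b+\frac1\alpha\sum_t(x_t-b)_+\Bigr\}=\max\Bigl\{\langle\pi,x\rangle:0\le\pi_t\le\frac1\alpha,\ \sum_t\pi_t\le1\Bigr\}.\tag{3}$$

A minimizer of (2) is *degenerate* if it minimizes each of the two terms separately. A lower bound needs some such exclusion, since $W^*$ itself is a minimizer when $\phi=\Omega=0$. With a trace-norm penalty, the only possible degenerate minimizer is $0$. With an $\ell_p$ composition and $p<\infty$, it is separate least squares. Both satisfy the lower bounds below anyway.

**Normalization.** In all proofs we rescale so that $\sigma^2=m$. The least-squares estimate for task $t$ is then $y_t=w_t^*+z_t$ with $z_t\sim N(0,I_d)$, and
$$\hat\ell_t(w)=\|y_t-w\|^2+\nu_t,$$
where $\nu_t\sim\chi^2_{m-d}$ is independent of $z_t$. Put
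$$N_t=\|z_t\|^2+\nu_t\sim\chi_m^2,\qquad r_t=y_t-\hat w_t,\qquad e_t=\hat w_t-w_t^*,\qquad \hat\ell_t=\hat\ell_t(\hat w_t).$$
The matrices $Y,Z,E$ have columns $y_t,z_t,e_t$. We will repeatedly use
$$\hat\ell_t-N_t=\|r_t\|^2-\|z_t\|^2=\|e_t\|^2-2\langle z_t,e_t\rangle.\tag{4}$$

With probability at least $1-1/(2T)$, all $t\in[T]$ and $S\subseteq[T]$ satisfy
$$\frac d2\le\|z_t\|^2\le2d,\qquad |N_t-m|\le C\sqrt{m\log T},\qquad \|Z_S\|^2\le C(d+|S|\log T).\tag{5}$$
This follows by union bounds from chi-square concentration and the Gaussian matrix bound [17]
$$\Pr\{\|Z_S\|>\sqrt d+\sqrt{|S|}+x\}\le e^{-x^2/2}.\tag{6}$$

The composition enters the analysis through the weights it assigns to tasks.

**Lemma 1.** *Let $\hat W$ be a nondegenerate minimizer of an admissible formulation. There is a subgradient $\pi\ge0$ of $\phi$ at $(\hat\ell_t)_t$ such that the matrix $G$ with columns $\pi_tr_t$ is nonzero and $2G\in\partial\Omega(\hat W)$. Moreover:*

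1. *If $\pi_t>\pi_{t'}$, then $\hat\ell_t\ge\hat\ell_{t'}$.*
2. *There are orthonormal systems $(u_i)_{i\le d}$ and $(v_i)_{i\le d}$ with $\hat W=\sum_iD_iu_iv_i^\top$ and $G=\sum_is_iu_iv_i^\top$, where $(D_i)$ and $(s_i)$ are nonnegative and nonincreasing.*

*Proof.* Extend $\phi$ to $\mathbb R^T$ by $x\mapsto\phi(x_+)$. The convex sum and chain rules give a subgradient $\pi\ge0$ with $2G\in\partial\Omega(\hat W)$. If $G=0$, then zero is a subgradient of both terms of (2), so $\hat W$ is degenerate.

Swapping two coordinates leaves $\phi$ unchanged. The subgradient inequality therefore gives $(\pi_t-\pi_{t'})(\hat\ell_t-\hat\ell_{t'})\ge0$.

Likewise, $\langle G,O_1\hat WO_2\rangle\le\langle G,\hat W\rangle$ for all orthogonal $O_1,O_2$. Thus $G$ and $\hat W$ attain equality in von Neumann's trace inequality. Equality holds exactly when they have a simultaneous ordered singular value decomposition [10]. ∎

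## 3 A lower bound for the paradigm

Like the synthetic problem in [13], our example has two modes. The first $n$ tasks share a vector $w^*$, and the other parameters are zero. We require
$$n\ge C_0d,\qquad T\ge C_0nd,\qquad \|w^*\|^2\ge\frac{900\,\sigma^2T}{mn}.\tag{7}$$

**Theorem 1.** *Assume (1) and (7), and put $L=\log(T/(nd))$ and $j=\lceil n/8\rceil$. With probability at least $1-1/T$, the following hold simultaneously for all nondegenerate minimizers of all admissible formulations.*

*(a) For every $\phi$,*
$$\mathcal E_{(j)}\ge c\sigma^2\min\bigl\{d/m,\ \sqrt{L/m}\bigr\}.$$

*(b) If $\phi$ is the $\ell_p$ norm with $1\le p<\infty$, then also $\mathcal E_{(j)}\ge c\sigma^2\min\{d/m,\ L/p\}$.*

*(c) If $\phi=\phi_\alpha$ with $\alpha\ge23\sqrt{ndT}$, then $\mathcal E_{(j)}\ge\sigma^2d/(8m)$.*

The cap $\sigma^2d/m$ is the order of the excess risk without any sharing. The example itself is easy: the norms $\|y_t\|$ identify the minority, and averaging within it gives excess risk $O(\sigma^2/m)$ on every task. When $T/(nd)$ is a constant, (7) permits a bounded signal-to-noise ratio, and the theorem concerns a fraction $\Omega(1/d)$ of all tasks.

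For the proof, we first show that accurately estimated minority tasks need large weights, and hence large empirical risks. The difficulty is that the majority can lower its own empirical risks substantially, at little cost in true risk, by fitting a small fraction of its noise. We show that the heavily weighted minority would then fit even more of its own noise.

Write $\zeta=nd/T=e^{-L}$. By (7), $\zeta$ is at most a small absolute constant.

**Lemma 2.** *With probability at least $1-1/T$, (5) and all of the following hold.*

1. *$\|Z\|\le3\sqrt T$, $\|Z_{[n]}\|\le3\sqrt n$, and $\sum_{t\le n}|N_t-m|\le3n\sqrt m$.*
2. *For every unit vector $u$, at least $n/4$ indices $t\le n$ have $\langle u,z_t\rangle\ge1/2$.*
3. *There is a set $S_0$ of $\lceil T\sqrt\zeta\rceil$ majority tasks with $\|Z_{S_0}\|^2\le36|S_0|$ and $N_t\ge m+c_1\sqrt{mL}$ for all $t\in S_0$. Here $c_1>0$ is absolute.*

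*Proof.* Item 1 follows from (6) and Bernstein's inequality. Item 2 is uniform convergence over halfspaces [17], using $n\ge C_0d$ and $\Pr\{N(0,1)\ge1/2\}>0.3$.

For item 3, the central limit theorem gives $c_2:=\inf_{q\ge1}\Pr\{\chi_q^2\ge q+\sqrt q\}>0$. Split $m$ squared Gaussians into $h=\lfloor L/(4\log(1/c_2))\rfloor$ blocks, each of size at least $m/(2h)$. Then
$$\Pr\{N_t\ge m+\sqrt{mh/2}\}\ge c_2^h\ge e^{-L/4}\ge4\sqrt\zeta.$$
By Chernoff's inequality, at least $\lceil T\sqrt\zeta\rceil$ majority tasks pass this threshold. Let $S_0$ consist of the first $\lceil T\sqrt\zeta\rceil$ of them.

This selection is independent of the directions $z_t/\|z_t\|$. Replacing the lengths by fresh $\chi_d$ variables therefore turns $Z_{S_0}$ into a standard Gaussian matrix. With high probability, its norm is at most $3\sqrt{|S_0|}$ and every length has changed by a factor of at most two. The failure probabilities beyond that of (5) sum to at most $CTe^{-cd}\le1/(2T)$. ∎

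The rest of the argument is deterministic. Fix a nondegenerate minimizer and put $\varepsilon=\max\{1,\mathcal E_{(j)}\}$. If $\varepsilon>d/8$, all three claims hold, so assume $\varepsilon\le d/8$.

Call a task *good* if $\|e_t\|^2\le\varepsilon$. Fewer than $n/8$ tasks are not good. A good task has $\|r_t\|\ge\|z_t\|/2$, and so
$$d/8\le\|r_t\|^2\le4d,\qquad \hat\ell_t\ge N_t/4>0.\tag{8}$$
Let $S_1$ be the set of good minority tasks, and let $\pi_*=\min_{t\in S_1}\pi_t$.

We use coordinates in the basis of Lemma 1. Write $\mu_i=\langle u_i,w^*\rangle$, $y_{it}=\langle u_i,y_t\rangle$, and similarly for $\hat w,z,r,e$. If $v_{it}$ is the $t$-th entry of $v_i$, then $\hat w_{it}=D_iv_{it}$ and $\pi_tr_{it}=s_iv_{it}$. Define the nondecreasing functions
$$A_i(x)=\frac{xD_i}{s_i+xD_i}\quad\text{if }s_i>0,\qquad A_i(x)=1\quad\text{if }s_i=0.$$
Then
$$\hat w_{it}=A_i(\pi_t)\,y_{it}\qquad\text{whenever }s_i>0\text{ or }\pi_t>0.\tag{9}$$

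**Lemma 3.** *We have $\pi_*>0$ and $\sum_{t\ \mathrm{good}}\pi_t^2\le128\,nd\,\pi_*^2$.*

*Proof.* Let $a=\|w^*\|$. By (7), $3\sqrt T\le a\sqrt n/10$ and $\sqrt\varepsilon\le a/30$. Testing $\hat W$ against $w^*/a$ gives
$$D_1\ge\sqrt{7n/8}\,(a-\sqrt\varepsilon)\ge0.9\,a\sqrt n.$$
Since $s_1>0$, (9) also gives
$$D_1\le\|Y^\top u_1\|\le(|\mu_1|+0.1a)\sqrt n.$$
Hence $|\mu_1|\ge0.8a$ and $D_1\le1.1a\sqrt n$.

For $t\in S_1$ we get $|\hat w_{1t}|\ge0.75a$, and therefore $|v_{1t}|\ge1/(2\sqrt n)$. As $\pi_t|r_{1t}|=s_1|v_{1t}|$, (8) yields $\pi_*\ge s_1/(4\sqrt{nd})>0$. Finally,
$$\frac d8\sum_{t\ \mathrm{good}}\pi_t^2\le\|G\|_F^2\le ds_1^2\le16nd^2\pi_*^2.\qquad∎$$

Put $\Lambda=\zeta^{-1/8}$. By Lemma 3, at most $128nd\Lambda^2=128T\zeta^{3/4}$ good tasks have weight above $\pi_*/\Lambda$. Fewer than $T\zeta$ tasks are not good. Since $\zeta$ is small, the set
$$S_2=\{t\in S_0:\ t\text{ is good and }\pi_t\le\pi_*/\Lambda\}$$
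contains at least half of $S_0$.

Write $\operatorname{avg}_1$ and $\operatorname{avg}_2$ for averages over $S_1$ and $S_2$. By Lemma 2, every vector $x$ satisfies
$$\operatorname{avg}_1\langle x,z_t\rangle^2\le11\|x\|^2,\qquad \operatorname{avg}_2\langle x,z_t\rangle^2\le72\|x\|^2.\tag{10}$$

**Lemma 4.** *We have $\operatorname{avg}_1\hat\ell_t-\operatorname{avg}_2\hat\ell_t\le C\varepsilon-\frac{c_1}2\sqrt{mL}$.*

*Proof.* Set $a_i=A_i(\pi_*)$. For each $i$ and each choice of sign, at least $n/8$ tasks in $S_1$ have $\pm z_{it}\ge1/2$. For $t\in S_1$, (9) gives
$$e_{it}=A_i(\pi_t)z_{it}-(1-A_i(\pi_t))\mu_i.$$
Choose the sign opposite to that of $\mu_i$, so that the two terms do not cancel. At least $n/8$ tasks then have both $|e_{it}|\ge a_i/2$ and $|e_{it}|\ge\min\{1/2,|\mu_i|\}$. Since $\sum_{t\in S_1}\|e_t\|^2\le n\varepsilon$,
$$\sum_ia_i^2\le32\varepsilon,\qquad \sum_i\min\{1/4,\mu_i^2\}\le8\varepsilon.\tag{11}$$
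In particular, $J=\{i:|\mu_i|>1/2\}$ has at most $32\varepsilon$ elements, and $\sum_{i\notin J}\mu_i^2\le8\varepsilon$. Choosing instead the sign of $\mu_i$ shows that $\operatorname{avg}_1y_{it}^2\ge1/32$ for every $i$.

Consider the minority first. For $i\in J$, use $r_{it}^2-z_{it}^2\le z_{it}^2+2e_{it}^2$. By (10), these coordinates contribute at most $C\varepsilon$ to $\operatorname{avg}_1(\hat\ell_t-N_t)$. For $i\notin J$, use $r_{it}^2\le(1-a_i)y_{it}^2$. Expanding $y_{it}=\mu_i+z_{it}$ and applying (10) bounds their contribution by
$$8\varepsilon+2\sqrt{88\varepsilon}-\frac1{32}\sum_{i\notin J}a_i.$$
Now $\varepsilon\ge1$, $\sum_{i\in J}a_i\le32\varepsilon$, and $\operatorname{avg}_1N_t\le m+4\sqrt m$. Therefore
$$\operatorname{avg}_1\hat\ell_t\le m+4\sqrt m+C\varepsilon-\frac1{32}\sum_ia_i.\tag{12}$$

Next let $t\in S_2$. If $a_i>1/2$, then $A_i(\pi_t)\le1\le4a_i^2$. Otherwise $A_i(\pi_t)\le a_i/(\Lambda(1-a_i))\le2a_i/\Lambda$. Also,
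$$r_{it}^2\ge(1-2A_i(\pi_t))z_{it}^2.$$
This follows from (9) if $s_i>0$ and is trivial if $s_i=0$. Combining these facts with (10) and (11),
$$\operatorname{avg}_2\hat\ell_t\ge m+c_1\sqrt{mL}-C\varepsilon-\frac{288}\Lambda\sum_ia_i.\tag{13}$$
For $C_0$ large, $288/\Lambda\le1/32$ and $c_1\sqrt L\ge8$. Subtracting (13) from (12) proves the lemma. ∎

*Proof of Theorem 1.* Every task in $S_1$ has a larger weight than every task in $S_2$. By Lemma 1, the difference in Lemma 4 is nonnegative. Hence $\varepsilon\ge c\sqrt{mL}>1$, so $\varepsilon=\mathcal E_{(j)}$ and (a) follows.

For (b) with $p=1$, all good tasks have equal weight, which contradicts $S_2\ne\emptyset$. So the assumption $\varepsilon\le d/8$ is impossible. For $1<p<\infty$, the weights are proportional to $\hat\ell_t^{\,p-1}$. By (8), any $t\in S_1$ and $t'\in S_2$ satisfy
$$\hat\ell_t-\hat\ell_{t'}\ge(\Lambda^{1/(p-1)}-1)\,\hat\ell_{t'}\ge\frac{mL}{32p}.$$
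Lemma 4 now gives $\varepsilon\ge cmL/p$.

For (c), $\pi$ attains the maximum in (3). If $\sum_t\pi_t<1$, every good task has weight $1/\alpha$, again contradicting $S_2\ne\emptyset$. Otherwise the good tasks have total weight at least $1-n/(8\alpha)\ge1/2$. Cauchy–Schwarz and Lemma 3 then give $1/(4T)\le128nd/\alpha^2$, contradicting $\alpha\ge23\sqrt{ndT}$. Thus $\varepsilon>d/8$. ∎

## 4 An upper bound for minimax and $\ell_p$ MTL

We now turn to the constrained trace-norm formulation of [13]:
$$\min_W\ \bigl\|(\hat\ell_1(w_1),\dots,\hat\ell_T(w_T))\bigr\|_p\quad\text{subject to}\quad\|W\|_{\rm tr}\le R.\tag{14}$$
Given $k\ge1$ and $p\in[1,\infty]$, put
$$\rho=C_1\Bigl(\sqrt{\frac{\log T}m}+\frac{\log T}p+\frac{k\log^2T}m\Bigr),\qquad\gamma=\sigma^2(1+3\rho),$$
where $C_1$ is a sufficiently large absolute constant. If $W=0$ has maximum empirical risk at most $\gamma$, take $R=0$. Otherwise choose $R$ so that a solution $\hat W$ of (14) has maximum empirical risk exactly $\gamma$.

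**Theorem 2.** *Assume (1), and let $W^*$ be any matrix of rank at most $k$. With probability at least $1-1/T$, such a radius exists, and every resulting $\hat W$ satisfies*
$$\mathcal E_{(j)}\le\frac1j\sum_{i\le j}\mathcal E_{(i)}\le C\sigma^2\Bigl(\rho+\frac{kd\log T}{mj}\Bigr)\qquad\text{for all }j\in[T].$$

Thus at most $kd\log T/(m\rho)$ tasks have excess risk above $C\sigma^2\rho$. Up to a logarithm, the exceptional fraction decays as $1/T$, as it does in the bound of [13] for finite families.

### 4.1 A bound on the effective rank

The proof shows that $\hat W$ is close to a matrix of rank $O(k\log T)$. Such a matrix cannot fit the noise of many tasks at once.

Work on the event (5), and put $\beta=m\rho$. Then $\gamma=m+3\beta$ and $|N_t-m|\le\beta$. The maximum empirical risk in (14) is continuous in $R$. Indeed, for $p<\infty$ the solution is unique and continuous, and for $p=\infty$ the maximum is the optimal value. For large $R$ it equals $\max_t\nu_t<\gamma$, so the required radius exists.

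By (4),
$$\|r_t\|^2\le2d+4\beta,\qquad\|e_t\|^2\le4\beta+2\langle z_t,e_t\rangle.\tag{15}$$
If $\beta>d$, the first inequality gives $\|e_t\|^2\le16\beta$ for all $t$, and we are done. Assume from now on that $\beta\le d$.

Suppose $R>0$. Then $\hat W$ is nonzero and nondegenerate. A nonzero normal vector to the trace-norm ball is a positive multiple of a subgradient of the norm. We may therefore rescale the weights in Lemma 1 so that $G\in\partial\|\hat W\|_{\rm tr}$.

Let $\hat W=UDV^\top$ be a thin singular value decomposition of rank $q$, with singular values $D_i$ and left singular vectors $u_i$. With $\Pi=\operatorname{diag}(\pi)$, we have
$$\|G\|\le1,\qquad U^\top G=V^\top,\qquad Y\Pi=G+\hat W\Pi.\tag{16}$$

The largest weight belongs to a task with $\hat\ell_t=\gamma$. That task has $\|r_t\|^2\ge d/2$, so $\pi_{\max}^2\le2/d$.

Any task with $\hat\ell_t<m+2\beta$ has $\pi_t\le\pi_{\max}/T$. For $p=\infty$ its weight is zero. For finite $p$, the assumption $\beta\le d$ forces $p\ge2$, and the ratio of weights is at most $\exp(-(p-1)\beta/(4m))\le1/T$.

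All other tasks have $\hat\ell_t-N_t\ge\beta$, and every task has $\hat\ell_t-N_t\ge-2d$. Consequently,
$$\|G\|_F^2-\|Z\Pi\|_F^2=\sum_t\pi_t^2(\hat\ell_t-N_t)\ge\beta\|\pi\|_2^2-6/T.\tag{17}$$
A determinant argument bounds the same difference from above.

**Lemma 5.** *The matrix $M=V^\top\Pi V$ is positive definite. The eigenvalues $\lambda_1\ge\dots\ge\lambda_q\ge1$ of $I+M^{1/2}DM^{1/2}$ satisfy*
$$\beta\|\pi\|_2^2+2\sum_{i>k}\log\lambda_i\le Ck\log T,$$
*where $C$ does not depend on $C_1$.*

*Proof.* For a unit vector $x$, (15) and (16) give $|(Vx)_t|\le\pi_t\sqrt{6d}$. Since $\|Vx\|=1$,
$$x^\top Mx\ge\frac{\sum_t|(Vx)_t|^3}{\sqrt{6d}}\ge\frac1{\sqrt{6dT}}.$$
Also $\|M\|\le\sqrt{2/d}$. Thus $M$ has condition number $\kappa\le\sqrt{12T}$.

By (16),
$$U^\top Y\Pi V=I+DM=M^{-1/2}(I+M^{1/2}DM^{1/2})M^{1/2}.$$
Its ordered singular values $\theta_i$ satisfy $\theta_i\le\sqrt\kappa\,\lambda_i$ and $\prod_i\theta_i=\prod_i\lambda_i$. Hence
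$$\sum_{i>k}\log\theta_i\ge\sum_{i>k}\log\lambda_i-\frac k2\log\kappa.$$
The matrix $U^\top Z\Pi V$ differs from $I+DM$ by a matrix of rank at most $k$. The Eckart–Young theorem and the inequality $\theta^2\ge1+2\log\theta$ give
$$\|U^\top Z\Pi\|_F^2\ge\sum_{i>k}\theta_i^2\ge q-k+2\sum_{i>k}\log\lambda_i-k\log\kappa.$$

Now let $P=I-UU^\top$. By (16), $PZ\Pi$ differs from $PG$ by a matrix of rank at most $k$. Since $\|PG\|\le1$,
$$\|PZ\Pi\|_F^2\ge\|PG\|_F^2-k=\|G\|_F^2-q-k.$$
Add the last two displays and apply (17). ∎

**Lemma 6.** *We have $\sum_i\min\{1,D_i/\sqrt d\}\le Ck\log T$.*

*Proof.* Let $\tau=c_3/\sqrt d$, where $c_3\in(0,1)$ is a small absolute constant. Call a task *light* if $\pi_t\le\tau$, and *heavy* otherwise. For every unit vector $u$, (5) gives
$$\sum_{t\ \mathrm{light}}\pi_t^2\langle u,z_t\rangle^2=\int_0^{\tau^2}\sum_{t\ \mathrm{light}:\ \pi_t^2>x}\langle u,z_t\rangle^2\,dx\le C(d\tau^2+\|\pi\|_2^2\log T)\le\frac1{16}.\tag{18}$$
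The last step uses Lemma 5 and $\beta\ge C_1k\log^2T$, with $c_3$ small and $C_1$ large.

Put $H=V^\top\operatorname{diag}(\mathbf 1_{\rm heavy})V$. Then $0\preceq H\preceq I$ and $M\succeq\tau H$. We split the singular directions according to whether $H_{ii}\ge1/2$.

*Directions carried by heavy tasks.* Let $\bar D=\operatorname{diag}(\min\{1,\tau D_i\})$, and let $x_i\in[0,1]$ be the decreasing eigenvalues of $H^{1/2}\bar DH^{1/2}$. The eigenvalues of a product of two positive semidefinite matrices are monotone in each factor, so $1+x_i\le\lambda_i$. Since $x\le2\log(1+x)$ on $[0,1]$, Lemma 5 gives
$$\sum_i\min\{1,\tau D_i\}H_{ii}=\sum_ix_i\le k+2\sum_{i>k}\log\lambda_i\le Ck\log T.$$
This bounds the contribution of the directions with $H_{ii}\ge1/2$.

*Directions carried by light tasks.* We show that these singular values decay geometrically, as is familiar for matrices of low displacement rank [3]. Fix $s>0$, and let
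$$J=\{i:H_{ii}<1/2,\ s\le D_i<5s/4\}.$$
Let $F$ have entries $V_{ti}$ for $i\in J$ and light $t$. Then $\|F\|\le1$ and $\|F\|_F^2\ge|J|/2$. Its squared Frobenius distance from every matrix of rank at most $k$ is therefore at least $|J|/2-k$.

On the other hand, (16) says $\pi_t\langle u_i,y_t\rangle=(1+\pi_tD_i)V_{ti}$. Rearranging,
$$\frac{\pi_t\langle u_i,w_t^*\rangle}{1+\pi_ts}=V_{ti}+\frac{\pi_t(D_i-s)}{1+\pi_ts}V_{ti}-\frac{\pi_t\langle u_i,z_t\rangle}{1+\pi_ts}.$$
The left side defines a matrix of rank at most $k$. Each of the last two terms has Frobenius norm at most $\sqrt{|J|}/4$, by the definition of $J$ and by (18), respectively. Hence $|J|/2-k\le|J|/4$, so $|J|\le4k$.

Finally, $D_i\le\|E\|_F\le4\sqrt{dT}$ for $i>k$. The interval $[d^{-1/2},4\sqrt{dT}]$ is covered by $O(\log T)$ bands $[s,5s/4)$. Singular values below $d^{-1/2}$ contribute at most $1$ to the sum in the lemma. ∎

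*Proof of Theorem 2.* The bound of Lemma 6 also holds when $R=0$. Let $Q$ project onto the span of the columns of $W^*$ and those $u_i$ with $D_i\ge\sqrt d$. For some $K\le Ck\log T$, we have
$$\operatorname{rank}Q\le K,\qquad\|(I-Q)E\|_{\rm tr}\le K\sqrt d.$$
Sum the second inequality of (15) over any set $S$ of $j$ tasks. This gives
$$\|E_S\|_F^2\le4\beta j+2\|Z_S\|\,\|E_S\|_{\rm tr}\le4\beta j+2\|Z_S\|\bigl(\sqrt K\|E_S\|_F+K\sqrt d\bigr).$$
Solving the quadratic inequality and using (5),
$$\|E_S\|_F^2\le C(\beta j+Kd+Kj\log T)\le C(\beta j+kd\log T).$$
Divide by $j$ and undo the normalization. ∎

The two theorems now give the rates announced in the introduction.

**Corollary 1.** *Let $m=d$ be sufficiently large and $d^3\le T\le\exp(d^{1/3})$. For $p\in[1,\infty]$, put*
$$\psi_p=\sigma^2\min\Bigl\{1,\sqrt{\frac{\log T}m}+\frac{\log T}p\Bigr\}.$$
*For every rank-one $W^*$, suitably tuned trace-norm $\ell_p$ MTL has $\mathcal E_{(d)}\le C\psi_p$. For some rank-one $W^*$, all nondegenerate minimizers of admissible formulations have $\mathcal E_{(d)}\ge c\psi_\infty$. The lower bound is $c\psi_p$ for the $\ell_p$ composition, and $c\sigma^2$ for $\phi_\alpha$ with $\alpha\ge0.1T$. Each statement holds with probability at least $1-1/T$.*

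*Proof.* Apply Theorem 1 with $n=\lceil C_0d\rceil\ge8d$, for which $L\ge(\log T)/4$. Apply Theorem 2 with $k=1$ and $j=d$, noting that $\log^2T/m\le\sqrt{\log T/m}$. If $p\le\log T$, take instead a radius large enough to give separate least squares. ∎

### 4.2 The maximum risk

Exceptional tasks are unavoidable for general $W^*$, since a task may share nothing with the others. On the two-mode example, minimax MTL has none.

**Proposition 1.** *Assume (1) and (7). With probability at least $1-2/T$, the estimator of Theorem 2 with $p=\infty$ and $k=1$ satisfies*
$$\mathcal E_{(1)}\le C\sigma^2\bigl(\sqrt{\log T/m}+\log^2T/m\bigr).$$

*Proof.* As before, we may assume $\beta\le d$. Put $a=\|w^*\|\ge30\sqrt d$. Work on the event of Lemma 2, together with the event that $|\langle w^*/a,z_t\rangle|\le C\sqrt{\log T}$ for all $t$. We construct the solution by a fixed-point argument.

For $\|x\|\le18$, let $u=(w^*+x)/\|w^*+x\|$ and $P=I-uu^\top$. Then $\|u-w^*/a\|\le36/a$. For $t\le n$ we have $Py_t=P(z_t-x)$, and so, for $C_1$ large,
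$$\bigl|\|Py_t\|^2-\|z_t\|^2\bigr|\le C(\sqrt d+\log T)\le\beta.$$
For $t\le n$, define
$$b_t=\sqrt{\gamma-\nu_t-\|Py_t\|^2},\qquad h_t=\langle u,y_t\rangle-b_t,\qquad\omega_t=h_t^2/b_t.$$
Here $b_t^2\in[\beta,5\beta]$ and $h_t\in[a/2,2a]$. Any two $\omega_t$ are therefore within a factor of $36$, and
$$\Bigl\|\frac{\sum_{t\le n}\omega_tz_t}{\sum_{t\le n}\omega_t}\Bigr\|\le3\sqrt n\,\frac{\|\omega\|_2}{\|\omega\|_1}\le18.$$
By Brouwer's theorem, some $x$ equals this weighted average. Fix such an $x$, so that $\sum_{t\le n}\omega_tPy_t=0$.

For $t\le n$, put $\pi_t^\circ=h_t/(\|h\|b_t)\le4/\sqrt{n\beta}$. Extend $h$ and $\pi^\circ$ by zeros, and set $W^\circ=uh^\top$. Its empirical risks equal $\gamma$ on the minority and are at most $\gamma$ elsewhere. Its weighted residual matrix is $uh^\top/\|h\|+B$, where $B$ has columns $\pi_t^\circ Py_t$. We have
$$u^\top B=0,\qquad Bh=0,\qquad\|B\|\le21\sqrt n\cdot\frac4{\sqrt{n\beta}}\le1.$$
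Thus the weighted residual matrix is a subgradient of the trace norm at $W^\circ$. It follows that $W^\circ$ minimizes
$$\|W\|_{\rm tr}+\frac12\sum_t\pi_t^\circ(\hat\ell_t(w_t)-\gamma).\tag{19}$$

The weights of $\hat W$ in Section 4.1 are supported on tasks with $\hat\ell_t=\gamma$. They are therefore Lagrange multipliers certifying that $\hat W$ has the least trace norm subject to $\max_t\hat\ell_t\le\gamma$. Hence $\|\hat W\|_{\rm tr}\le\|W^\circ\|_{\rm tr}$, and $\hat W$ also minimizes (19).

Strict convexity in the first $n$ columns makes these columns equal to those of $W^\circ$. The others vanish, since adding a nonzero column strictly increases the trace norm. Finally, for $t\le n$,
$$e_t=(\langle u,z_t\rangle-b_t)u+Px,$$
which has squared norm at most $C\beta$. ∎

In the regime of Corollary 1, minimax MTL therefore has maximum excess risk $\Theta(\sigma^2\sqrt{\log T/m})$ on this example. Classical MTL has maximum excess risk $\Omega(\sigma^2)$ under every convex spectral regularizer.

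## 5 Estimators outside the paradigm

**Unrestricted computation.** Choose any $W$ of rank at most $k$ such that $\|(Y-W)_S\|^2\le C(d+|S|\log T)$ for all $S$, with the constant from (5). On that event $W^*$ is feasible. The error matrix has rank at most $2k$, so $\|E_S\|_F^2\le2k\|E_S\|^2$ gives
$$\mathcal E_{(j)}\le C\sigma^2\Bigl(\frac{k\log T}m+\frac{kd}{mj}\Bigr).$$
The square-root term is thus absent for this estimator.

The term $kd/(mj)$ is necessary for $k\le j\le T/2$. To see this, give $k$ groups of $h=\lceil j/k\rceil$ tasks independent $N(0,I)$ means, and set the other parameters to zero. Each mean has a Gaussian posterior with covariance $I/(h+1)$. By Anderson's inequality and a union bound, with probability at least $1-1/T$ every task in these groups has squared error at least $d/(2(h+1))\ge kd/(6j)$, whatever the estimator. So the last term in Theorem 2 is optimal up to its logarithm.

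**Polynomial time.** The bipartite planted clique conjecture [6, Conjecture 2.3] concerns polynomially related $d,T$ and sizes $K=o(\sqrt d)$, $j=o(\sqrt T)$. It compares a uniformly random binary $d\times T$ matrix with one in which a random $K\times j$ submatrix has been set to ones. It asserts that no randomized polynomial-time test distinguishes them with vanishing error.

The usual reduction from binary to Gaussian data [11, 6] gives the following. We treat real arithmetic and Gaussian sampling as elementary operations.

**Proposition 2.** *Assume this conjecture. Fix $\delta\in(0,1/2)$ and an integer $q\ge1$. Let $m=d$, $T=d^q$, and $j=\lceil T^{1/2-\delta}\rceil$. No polynomial-time estimator achieves $\mathcal E_{(j)}\le\sigma^2m^{-1/2-\delta}$ with probability tending to one uniformly over $W^*$ of rank one.*

*Proof.* Let $K=\lceil d^{(1-\delta)/2}\rceil$ and $\mu=1/\log T$. Let $f_0,f_1$ be the densities of $N(0,1)$ and $N(\mu,1)$. Replace each one in the binary matrix by a draw from $f_1$. Replace each zero by a draw from the density proportional to $(2f_0-f_1)_+$, using rejection sampling from $f_0$.

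Since $\int(f_1-2f_0)_+\le e^{-c\log^2T}$, a planted matrix becomes $W^*+Z$ up to $o(1)$ in total variation. Here $W^*$ equals $\mu$ on the planted submatrix and zero elsewhere.

Run the supposed estimator. At least one of the $j$ planted columns has squared error at most $d^{1/2-\delta}=o(\mu^2K)$. Thresholding that column at $\mu/2$ recovers the planted rows with $o(K)$ mistakes.

Accept if some thresholded column selects at least $K/2$ rows on which at least $j$ binary columns each have density at least $3/4$. This test accepts planted matrices with probability $1-o(1)$. By Hoeffding's inequality, it accepts a uniform matrix with probability at most $\sum_{s\ge K/2}d^sT^je^{-sj/8}=o(1)$. This contradicts the conjecture. ∎

## 6 Discussion

In the regime of Corollary 1, the minimax endpoint of the spectrum in [13] is optimal, up to a constant, among nondegenerate admissible formulations. An $\ell_p$ composition matches it exactly when $p$ is at least of order $\sqrt{m\log T}$. Every fixed finite $p$, as well as the 10% and 20% relaxations, leaves a minority at the error level of single-task learning.

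These conclusions concern worst-case rates, and the constants have not been optimized. The upper bound uses orthonormal designs, a known common noise level, and a bound on the rank. It remains open whether it extends to random designs with $m\ll d$, and what should replace the maximum when noise levels are unequal and unknown. The unconditional lower bound does not cover nonconvex compositions or nonspectral regularizers. Proposition 2 indicates that any such method improving the exponent $1/2$ on all rank-one problems will be computationally expensive.
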